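# The heat cost of optimal sensing in large sensor arrays is set by the shortest informative receptor cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory placed behind a receptor can raise the sensory capacity $C$ towards 1, where the present state of the sensor is as informative as its history. We study the least heat per receptor that this requires when arbitrarily many independent copies of a signal–receptor pair feed one autonomous memory. All components are finite Markov jump processes without feedback. The signal modulates reversible receptor transitions without switching any off, and the size and rates of the memory are unrestricted. We first prove a coding theorem: the least heat equals a learning rate optimized over a single copy, up to an error that vanishes as $C\to1$. We then analyze this optimization. Let $g$ be the length of the shortest closed path of the receptor whose product of rates depends on the signal. For finite $g$, the cost diverges as the $k$-fold iterated logarithm of $1/(1-C)$, where $k=\max(1,\lceil g/2\rceil-1)$, and we find the exact prefactor. If there is no such path, the cost stays bounded. If, in addition, the Bayesian posterior has a density, the cost tends to the phase-space contraction rate of the Bayesian filter.

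## I. Introduction

Stochastic thermodynamics bounds the heat dissipated by a sensor from below by the rate at which it learns about its input [1–3]. This inequality does not say what it costs to make the best possible use of the available data. The meaning of the learning rate has itself been debated [4].

Hartich, Barato and Seifert [5] made "best possible use" precise. Their sensory capacity $C$ is the ratio of the learning rate to the transfer entropy rate. In a linear model they showed that a memory downstream of the receptor can bring $C$ close to 1, with a dissipation that diverges as the inverse of the memory noise. They also derived the bound $\eta\le1/2$ on the thermodynamic efficiency at $C=1$. Matsumoto and Sagawa developed the connection with sufficient statistics [6]. These results leave open whether the divergence belongs to the particular device or to optimal inference itself.

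Related work treats specific readout networks [7–9], receptors estimating a constant concentration [10,11], and linear implementations of Kalman filters [12,13]. There are formulas for the prediction and power of a given sensor [14], bounds on the lag of a given network [15], and lower bounds on dissipation of information-bottleneck type [16]. None of these determines the least cost of approaching the Bayesian posterior over all memories.

In this paper we pose the problem in the manner of Shannon, as a cost per copy when many independent signals are processed together. We show that the learning rate of the memory is then the attainable cost, up to an error that vanishes as $C\to1$. Our main result is that the growth of this cost is decided by the cycles of the receptor. It can be logarithmic, follow any iterated logarithm, or be absent altogether.

The results concern finite state spaces, no feedback, and a receptor graph that does not depend on the signal. The lower bounds hold for any number of copies, including one. The matching upper bounds require the number of copies to grow before $C\to1$.

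Section II defines the quantities. Section III states the results and applies them to two receptors. The coding theorem is proved in Sec. IV and the cost law in Sec. V. We conclude in Sec. VI. Two appendices contain properties of the Bayesian filter.

## II. Sensor arrays and sensory capacity

### A. Signal, receptor and memory

A *channel* consists of a signal $x$ and a receptor $r$, both with finitely many states. We make two assumptions throughout.

1. The signal jumps with rates $w^{xx'}$ and is irreducible.
2. The receptor states form a connected undirected graph. The rate $w^x_{rr'}$ is positive for every $x$ if $r\sim r'$ and zero otherwise. At least one such rate depends on $x$.

Diagonal rates are zero. We write $z=(x,r)$ and denote the rates of this irreducible chain by $w_{zz'}$.

An *array* consists of $n$ independent copies of the channel and one finite memory $m$. The memory jumps with arbitrary time-independent rates $W^{\mathbf r}_{mm'}$, which depend on $\mathbf r=(r_1,\dots,r_n)$ but not on the signals. Only one of the variables $x_i,r_i,m$ changes in a jump. For $n=1$ this is the structure $x\to r\to m$ of Ref. [5].

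The sensor is $y=(\mathbf r,m)$. The system is in a steady state $P$, and any steady state is allowed if there are several. We discard memory states of probability zero, after which $P>0$ everywhere. Brackets denote stationary averages, $D(\cdot\|\cdot)$ is relative entropy, and $k_{\rm B}T=1$. The letter $c$ denotes positive constants that depend only on the channel.

### B. Bayesian belief and transfer entropy rate

For one channel, let $\pi_t$ be the law of $x_t$ given the receptor history up to time $t$. A *belief* is a strictly positive probability vector $\mu$ on the signal states. We also describe it by $\xi$, where $\mu_x\propto e^{\xi_x}$. Thus $\xi$ lies in the space $V$ of functions of $x$ modulo constants.

The standard filter equations [17] take the following form. At a receptor jump $r\to r'$, the vector $\xi$ changes by

$$a_{rr'}=(\ln w^x_{rr'})_x\in V. \tag{1}$$

Between jumps it moves with velocity

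$$u^r_x(\xi)=\sum_{x'}w^{x'x}\frac{\mu_{x'}}{\mu_x}-\sum_{x'}w^{xx'}-\sum_{r'}w^x_{rr'}. \tag{2}$$

The divergence of this flow on $V$ is $-\gamma$, where

$$\gamma(\mu)=\sum_{x,x'}w^{xx'}\frac{\mu_x}{\mu_{x'}}. \tag{3}$$

With the predicted rates $\lambda_{rr'}(\mu)=\sum_x\mu_xw^x_{rr'}$, the transfer entropy rate of one channel is

$$\mathcal T=\Big\langle\sum_{r'}w^x_{rr'}\ln\frac{w^x_{rr'}}{\lambda_{rr'}(\pi)}\Big\rangle>0. \tag{4}$$

A memory does not change the transfer entropy rate [5], so that of the array is $n\mathcal T$.

### C. Capacity, efficiency and cost

The learning rate of the sensor and the heat dissipated by the memory per unit time are

$$l_{\rm y}=\sum P(\mathbf x,y)\,w^{\mathbf x\mathbf x'}\ln\frac{P(\mathbf x,y)}{P(\mathbf x',y)},\qquad
\sigma_{\rm m}=\sum P(\mathbf r,m)\,W^{\mathbf r}_{mm'}\ln\frac{W^{\mathbf r}_{mm'}}{W^{\mathbf r}_{m'm}}. \tag{5}$$

Each receptor dissipates at a finite rate $\sigma_{\rm r}$ that does not depend on the memory. Capacity and efficiency are

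$$C=\frac{l_{\rm y}}{n\mathcal T},\qquad \eta=\frac{l_{\rm y}}{n\sigma_{\rm r}+\sigma_{\rm m}}.$$

We call $\Delta=(1-C)\mathcal T$ the *deficit*. The cost of reaching deficit $\delta$ is

$$\Sigma(\delta)=\inf\{\sigma_{\rm m}/n:\ \text{arrays of any size with }\Delta\le\delta\}. \tag{6}$$

### D. Learning rate of the memory

For $n=1$, the memory learns about $z$ at the rate

$$\begin{aligned}
l_{\rm m}&=\sum P(z,m)W^r_{mm'}\ln\frac{P(z,m')}{P(z,m)}
=\sum P(z,m)w_{zz'}\ln\frac{P(z,m)}{P(z',m)}\\
&=\sum P(z)w_{zz'}D\big(P(\cdot|z)\,\|\,P(\cdot|z')\big).
\end{aligned} \tag{7}$$

The three forms agree because $\langle\ln P(z,m)\rangle$ and $\langle\ln P(z)\rangle$ are constant in time. We define

$$\mathcal L(\delta)=\inf\{l_{\rm m}:\ n=1,\ \Delta\le\delta\}. \tag{8}$$

This infimum includes memories with irreversible jumps, for which $\sigma_{\rm m}=\infty$. The function $\mathcal L$ is nonincreasing. It is also convex, since $l_{\rm m}$ and $\Delta$ are affine under weighted disjoint unions of memories.

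Let $\mu^{rm}=P(\cdot|r,m)$. The rate at which the memory learns about $r$ alone is

$$\tilde l_{\rm m}=\sum P(r,m)W^r_{mm'}\ln\frac{P(r,m')}{P(r,m)}
=\sum P(r,m)\lambda_{rr'}(\mu^{rm})\ln\frac{P(r,m)}{P(r',m)}. \tag{9}$$

Write $\mathsf b_{rr'}\mu$ for the belief $\mu$ updated by Eq. (1). Memory jumps and receptor jumps lose information about the signal at the rates

$$\begin{aligned}
E_{\rm m}&=\sum P(r,m)W^r_{mm'}D(\mu^{rm}\|\mu^{rm'})=\tilde l_{\rm m}-l_{\rm m},\\
E_{\rm r}&=\sum P(r,m)\lambda_{rr'}(\mu^{rm})D(\mathsf b_{rr'}\mu^{rm}\|\mu^{r'm}).
\end{aligned} \tag{10}$$

### E. The deficit as an error in the belief

Suppose a belief $\mu$ follows Eqs. (1) and (2). The mean rate of change of $\ln\mu_x$, evaluated at the true signal state, is then $\ell+\tau$, where

$$\begin{aligned}
\ell(x,\mu)&=\sum_{x'}\Big[w^{x'x}\frac{\mu_{x'}}{\mu_x}-w^{xx'}+w^{xx'}\ln\frac{\mu_{x'}}{\mu_x}\Big],\\
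\tau(x,r,\mu)&=\sum_{r'}\Big[w^x_{rr'}\ln\frac{w^x_{rr'}}{\lambda_{rr'}(\mu)}-w^x_{rr'}+\lambda_{rr'}(\mu)\Big].
\end{aligned} \tag{11}$$

With $\varphi(s)=s-1-\ln s$, direct substitution gives

$$B(\pi,\mu)\equiv\sum_x\pi_x[\ell(x,\mu)-\ell(x,\pi)]=\sum_{x,x'}w^{xx'}\pi_x\,\varphi\Big(\frac{\pi_{x'}\mu_x}{\pi_x\mu_{x'}}\Big)\ge0. \tag{12}$$

Let $\rho(\mu)=1/\min_x\mu_x$. The following facts are proved in Appendix A.

**Lemma.** *Let $n=1$, and let $\hat\mu$ be any belief-valued function of $(r,m)$.*

*(a) Given the receptor history and $m_t$, the signal $x_t$ has law $\pi_t$. All moments of $\rho(\pi)$ are finite, and they bound those of $\rho(\mu^{rm})$ of order at least one.*

*(b) We have $\langle\tau(x,r,\hat\mu)\rangle\ge\mathcal T$ and*

$$\langle\ell(x,\hat\mu)\rangle+\mathcal T=\langle B(\pi,\hat\mu)\rangle\ge\Delta.$$

*The last inequality is an equality for $\hat\mu=\mu^{rm}$.*

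*(c) There is a function $\theta$, depending only on the channel, with $\theta(\delta)=O(\delta^{1-\epsilon})$ for every $\epsilon>0$, such that*

$$\langle B(\pi,\hat\mu)\rangle\le\delta\ \Rightarrow\ \langle|\pi-\hat\mu|^2\rangle\le\theta(\delta),\qquad
\Delta\le\delta\ \Rightarrow\ E_{\rm r}+E_{\rm m}\le\theta(\delta).$$

## III. Cost of maximal sensory capacity

### A. Informative cycles

Call a closed path in the receptor graph *informative* if the product of its rates depends on $x$. Equivalently, the vectors $a_{rr'}$ along it have a nonzero sum. Paths $r\to r'\to r$ are included. Let $g$ be the least length of an informative closed path, with $g=\infty$ if there is none.

A set $U$ of receptor states is *flat* if there is a potential $\psi$, mapping receptor states to $V$, such that

$$a_{rr'}=\psi(r')-\psi(r)\qquad\text{for all }r\in U\text{ and all }r'\sim r. \tag{13}$$

A jump that starts in a flat set leaves $\xi-\psi(r)$ unchanged. A memory storing this difference therefore need not notice the jump. This change of variables is the one behind Clark's pathwise filter [18].

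If $g=\infty$, the whole graph is flat. For finite $g$, set

$$k=\max(1,\lceil g/2\rceil-1), \tag{14}$$

and let $U^{(i)}$ be the set of states within distance $i$ of $U$. Call a nonempty set $U$ *admissible* if $U^{(k-1)}$ is flat. Define

$$j(r,\mu)=\min_{U\ni r\ \text{admissible}}\ \sum_{r'\notin U}\lambda_{rr'}(\mu),\qquad J=\langle j(r,\pi)\rangle. \tag{15}$$

The minimum exists and $J>0$ because of two facts. Every singleton is admissible, and for some $r$ no admissible set contains $r$ together with all its neighbors.

Both facts are immediate for $g=2$. For $g\ge3$ we have $a_{r'r}=-a_{rr'}$. To see the first, define $\psi$ along a shortest-path tree rooted at $r$. An edge starting within distance $k-1$ of $r$ closes a path of length at most $2k<g$, so it satisfies Eq. (13). To see the second, take $r$ on an informative closed path of length $g\le2k+2$. Every edge of this path has an endpoint within distance $k$ of $r$, so $\{r\}^{(k)}$ is not flat.

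### B. Main results

Let $L_0=1/\delta$ and $L_{i+1}=\ln L_i$. Both theorems concern the finite feed-forward arrays of Sec. II A.

**Theorem 1.** *For every $\delta>0$,*

$$\mathcal L(\delta)\le\Sigma(\delta)\le\mathcal L(\delta)+\theta(\delta). \tag{16}$$

**Theorem 2.** *(i) If $g<\infty$, then as $\delta\to0$,*

$$\Sigma(\delta)=(J+o(1))\,L_k=(J+o(1))\,\underbrace{\ln\cdots\ln}_{k}\frac1\delta. \tag{17}$$

*(ii) If $g=\infty$, then for every $\delta>0$,*

$$\Sigma(\delta)\le\Gamma\equiv\Big\langle\sum_{x,x'}w^{xx'}\frac{\pi_x}{\pi_{x'}}\Big\rangle<\infty. \tag{18}$$

*If, in addition, the stationary law of $\pi$ has a density on the simplex, then $\Sigma(\delta)\to\Gamma$ as $\delta\to0$. For a two-state signal with $g=\infty$, this density exists unless the bare receptor already has $C=1$.*

The iterated logarithm has a simple origin. The memory must not lose track of the receptor by about half an informative cycle. Suppose its record is wrong by $i$ steps with probability $p_i$. By Eq. (9), the cost is of order $\sum_ip_i\ln(p_i/p_{i+1})$. One can enforce $p_k=\delta$ with $p_{k-1}=1/L_1$, $p_{k-2}=1/L_2$, and so on. Every term then stays bounded except the first, which is about $L_k$.

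Theorem 2 also holds if the deficit is replaced by the mutual information lost per channel,

$$\Delta^I=\frac1n\big(I[\mathbf x_t{:}\{\mathbf r_s\}_{s\le t}]-I[\mathbf x_t{:}y_t]\big).$$

This is shown at the end of Appendix A.

### C. Two model systems

**Ligand binding.** Consider the receptor layer of the two-component network in Ref. [5], with finitely many concentration levels. The number $r$ of bound receptors increases at rate $\omega_+(x)(N_{\rm b}-r)$ and decreases at rate $\omega_-(x)r$.

If $\omega_+(x)\omega_-(x)$ depends on $x$, as in diffusion-limited binding, then $g=2$ and no flat set contains two neighbors. Hence $J$ is the mean number of receptor jumps per unit time. To leading order, each binding and each unbinding costs $k_{\rm B}T\ln[1/(1-C)]$.

If instead $\omega_+\omega_-$ is constant, then $g=\infty$ and the cost is bounded. Two receptors with the same binding free energy $\ln(\omega_+/\omega_-)$ can therefore fall into different classes.

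**A driven ring.** Consider $N\ge3$ states on a ring, with rates $\omega e^{\pm f(x)/2}$ and a nonconstant force $f$. Here $g=N$. The cost grows as $\ln(1/\delta)$ for $N=3,4$, as $\ln\ln(1/\delta)$ for $N=5,6$, and so on.

An arc is flat if and only if it has at most $N-2$ states. For odd $N$, the prefactor $J$ is therefore the mean jump rate. For even $N$, it is $\langle\min(\lambda_+,\lambda_-)\rangle$, where $\lambda_\pm$ are the predicted rates in the two directions.

### D. Tradeoff with efficiency

Let $\eta^*(C)$ be the supremum of the efficiency over arrays with capacity at least $C$, for a fixed channel. With $\delta=(1-C)\mathcal T$, it lies between $C\mathcal T/(\sigma_{\rm r}+\Sigma)$ and $\mathcal T/(\sigma_{\rm r}+\Sigma)$. As $C\to1$, Theorem 2 gives

$$\eta^*(C)\sim\frac{\mathcal T}{JL_k}\quad(g<\infty),\qquad
\lim\eta^*(C)\ge\frac{\mathcal T}{\sigma_{\rm r}+\Gamma}\quad(g=\infty). \tag{19}$$

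The second relation is an equality if $\pi$ has a density. Maximal capacity can thus be approached at nonvanishing efficiency if and only if the receptor has no informative cycle.

## IV. The learning rate is the attainable cost

### A. Lower bound

In an array, $m^{(i)}=(m,(z_{i'})_{i'\ne i})$ is a finite memory for channel $i$. Its rates depend on that channel only through $r_i$. We sort the terms of $l_{\rm y}$ in Eq. (5), and those of the second form of Eq. (7), by the channel that jumps. This gives

$$\Delta=\frac1n\sum_i\Delta^{(i)},\qquad l_{\rm m}=\sum_il_{\rm m}^{(i)},$$

where $l_{\rm m}$ is defined by Eq. (7) for the whole array.

The second law for the memory [2,3] is $\sigma_{\rm m}\ge l_{\rm m}$. Indeed, their difference is a sum of terms $(F-F')\ln(F/F')$ over pairs of opposite fluxes. Convexity now gives $\sigma_{\rm m}/n\ge\mathcal L(\Delta)$.

### B. Upper bound

Take a single-channel memory with $\Delta<\delta$. We build arrays whose heat per channel approaches $\tilde l_{\rm m}$ and whose deficit is below $\delta$.

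We use the known quasistatic implementation of a stochastic map [19,20], and we drive the protocol with a Markov ring, as in Ref. [21]. One ring can serve all channels, so its heat per channel vanishes.

**Preparation.** We may assume that all rates $W^r_{mm'}$ with $m\ne m'$ are positive. To see this, add the rate $\epsilon P(m')$ to every jump into $m'$. Each closed class of the original chain consists of all $z$ and a subset of memory states. The added jumps select these classes with their original weights, so the new steady state tends to $P$ as $\epsilon\to0$.

Choose $\Lambda$ larger than all escape rates of the memory. Let $K^r$ be the positive stochastic matrix with off-diagonal entries $W^r_{mm'}/\Lambda$. With $p^r(m)=P(m|r)$, its Bayes inverse is

$$\check K^r(b,a)=\frac{p^r(a)K^r(a,b)}{(p^rK^r)(b)}.$$

Let $e$ be the uniform distribution on memory states.

**Construction.** Each channel receives two registers: $a$ holds the logical memory state and $b$ is blank. The common ring runs through the following states.

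1. One rest state, left at rate $\Lambda$. Both registers are frozen.
2. Writing states $s=1,\dots,S$. Register $a$ is frozen, and $b$ jumps to $b'$ at rate $\Omega q_s(b')$, where $q_s=(1-s/S)e+(s/S)K^r(a,\cdot)$.
3. Erasing states $s=1,\dots,S$. Register $b$ is frozen, and $a$ jumps to $a'$ at rate $\Omega q_s(a')$, where $q_s=(1-s/S)\check K^r(b,\cdot)+(s/S)e$.

The second half of the ring repeats these states with the registers exchanged. Writing and erasing states are left at rate $\omega$. Every step of the ring has a reverse step of rate $\epsilon'>0$.

This memory is finite and autonomous. Its heat is

$$\sigma_{\rm m}=\sigma_{\rm ring}+n\sigma_{\rm reg}, \tag{20}$$

where both $\sigma_{\rm ring}$ and $\sigma_{\rm reg}$ are finite and independent of $n$.

**Limit of fast updates.** To evaluate $\sigma_{\rm reg}$, consider the ring with one channel and its registers. Let $\epsilon'\to0$, then $\Omega\to\infty$, then $\omega\to\infty$. The chain is irreducible at $\epsilon'=0$. The finite chain embedded at the ring steps converges to an irreducible chain, so its stationary law converges.

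The mean heat converges as well. Between receptor jumps, the register heat in one ring state telescopes to a difference of two values of $\ln q_s$. Uniformly in $\Omega$ and $\omega$, it is therefore bounded by a constant times one plus the number of receptor jumps.

In the limit, the logical state is updated by $K^r$ at Poisson times of rate $\Lambda$. Its rates are thus $W^r_{mm'}$, and its joint law with $z$ is $P$. Before an update, given $r$, the registers have law $p^r\otimes e$. After writing, $a$ given $(b,r)$ has law $\check K^r(b,\cdot)$.

**Heat.** In each writing or erasing state, the conditional law of the active register therefore moves from $q_{s-1}$ to $q_s$. The mean heat of this step is $\sum(q_s-q_{s-1})\ln q_s$. As $S\to\infty$, the sum over $s$ tends to $H[q_0]-H[q_S]$, where $H$ is Shannon entropy. At fixed $r$, one update costs

$$H[a|b]-H[b|a]=H[p^r]-H[p^rK^r].$$

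Hence $\sigma_{\rm reg}$ approaches $\Lambda\sum_rP(r)\big(H[p^r]-H[p^rK^r]\big)$. As $\Lambda\to\infty$, this tends to the first form of $\tilde l_{\rm m}$ in Eq. (9).

**Deficit.** By the log-sum inequality, $l_{\rm y}/n$ is at least the learning rate computed from the marginal law of one signal, its receptor and its logical register. This law tends to $P$, so the deficit is eventually below $\delta$.

We now fix finite parameters close to these limits and let $n\to\infty$ in Eq. (20). By the Lemma,

$$\Sigma(\delta)\le\tilde l_{\rm m}\le l_{\rm m}+\theta(\delta).$$

The convex function $\mathcal L$ is finite for $\delta>0$ by Sec. V B, and hence continuous. Taking the infimum over memories with $\Delta<\delta$ proves Theorem 1. ∎

## V. General proof of the cost law

By Theorem 1, it suffices to find the behavior of $\mathcal L$ as $\delta\to0$.

### A. Lower bound for finite $g$

Consider single-channel memories with $\Delta\le\delta$. We may assume $l_{\rm m}\le2JL_k$, since otherwise there is nothing to prove.

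Let $\ln_+=\max(\ln,0)$. Since $p\ln(p'/p)\le p'$, the negative terms in the second form of Eq. (9) have a bounded sum. The Lemma then gives

$$\sum P(r,m)\lambda_{rr'}(\mu^{rm})\ln_+\frac{P(r|m)}{P(r'|m)}\le l_{\rm m}+c. \tag{21}$$

With sums over ordered pairs of neighbors, define

$$A(m)=\sum_{s\sim s'}P(s|m)\ln_+\frac{P(s|m)}{P(s'|m)},\qquad
E(m)=\sum_{s\sim s'}P(s|m)D(\mathsf b_{ss'}\mu^{sm}\|\mu^{s'm}).$$

The predicted rates are bounded below on edges. Thus $\langle A\rangle\le cL_k$ and $\langle E\rangle\le c\,\theta(\delta)$.

Fix $\alpha\in(0,1)$ and a large number $M$. Call $(r,m)$ *typical* if

$$P(r|m)\ge1/M,\quad A(m)\le ML_k,\quad E(m)\le M\theta(\delta),\quad\rho(\mu^{rm})\le M. \tag{22}$$

The atypical states have total probability at most $c/M$. For a typical state, let $U$ consist of $r$ and those neighbors $s$ of $r$ with $P(s|m)\ge L_{k-1}^{-\alpha}$. We claim that $U$ is admissible once $\delta$ is small enough, depending only on $\alpha$, $M$ and the channel.

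First we show that

$$P(s|m)\ge L_{k-1-i}^{-\alpha}\qquad\text{for }s\in U^{(i)},\quad0\le i\le k-1. \tag{23}$$

This holds for $i=0$. Suppose it holds for some $i\le k-2$, and let $s'$ be a neighbor of $s\in U^{(i)}$. Then

$$\ln\frac1{P(s'|m)}\le\ln\frac1{P(s|m)}+\frac{A(m)}{P(s|m)}
\le\alpha L_{k-i}+ML_kL_{k-1-i}^{\alpha}\le\alpha L_{k-1-i}. \tag{24}$$

The last step holds for small $\delta$ because $L_k\le L_{k-i}=\ln L_{k-1-i}$. This proves Eq. (23).

In particular, $P(s|m)\ge\delta^\alpha$ on $U^{(k-1)}$. Every edge starting in this set therefore satisfies

$$D(\mathsf b_{ss'}\mu^{sm}\|\mu^{s'm})\le M\theta(\delta)\delta^{-\alpha}\to0. \tag{25}$$

Every state in $U^{(k)}$ can be reached from $r$ along such edges. Since $\rho(\mu^{rm})\le M$, Pinsker's inequality keeps all the beliefs involved in a fixed compact subset of the open simplex. Their logarithmic coordinates thus satisfy $\xi^{s'm}-\xi^{sm}-a_{ss'}\to0$ uniformly on these edges.

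Differences of potentials form a closed linear subspace, and there are only finitely many sets $U$. Hence $U^{(k-1)}$ is flat for small $\delta$, as claimed.

For each neighbor $r'\notin U$, the logarithm in Eq. (21) is at least $\alpha L_k-\ln M$. By admissibility, these neighbors have total predicted rate at least $j(r,\mu^{rm})$. The function $j$ is bounded and Lipschitz in $\mu$, and $\langle|\pi-\mu^{rm}|^2\rangle\to0$. Therefore

$$l_{\rm m}+c\ge(\alpha L_k-\ln M)\big(J-c/M-o(1)\big).$$

Letting $\delta\to0$, then $M\to\infty$ and $\alpha\to1$, gives $\liminf\mathcal L(\delta)/L_k\ge J$.

### B. A memory that attains the bound

Let $g<\infty$ and let $\delta$ be small. The vectors $\delta\mathbf e_x$, with $\mathbf e_x$ the unit vectors, generate a lattice in $V$. For each admissible $U$, fix a potential for $U^{(k-1)}$ and round its values to this lattice. Call the result $\psi_U$. Define

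$$\Phi(\xi)=-\sum_x\ln\mu_x\ge1.$$

The memory states are pairs $m=(U,\zeta)$, with $U$ admissible and $\zeta$ a lattice point satisfying $\Phi(\zeta)\le1/\delta$. There are finitely many. To $(r,m)$ we assign the belief $\hat\mu$ with coordinates

$$\hat\xi=\zeta+\psi_U(r).$$

The memory has three kinds of jumps.

* **Steps.** The move $\zeta\to\zeta+\delta\mathbf e_x$ has rate $\delta^{-1}\sum_{x'}w^{x'x}\hat\mu_{x'}/\hat\mu_x$. The move $\zeta\to\zeta-\delta\mathbf e_x$ has rate $\delta^{-1}(\sum_{x'}w^{xx'}+\sum_{r'}w^x_{rr'})$. The mean velocity is given by Eq. (2).
* **Refreshes.** The set $U$ is replaced by a minimizer in $j(r,\hat\mu)$, and $\zeta$ is shifted so that $\hat\xi$ stays the same. With $d=\min(k,\operatorname{dist}(r,U))$, the rate is $\kappa_d$, where $\kappa_0=\sqrt{L_k}$ and $\kappa_d=L_{k-d}$ for $d\ge1$.
* **Resets.** A step or refresh that would leave the state space is redirected to one fixed state with $\zeta=0$.

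Take any steady state, and let $F$ be its flux of resets.

**Confinement.** The function $\Phi$ has bounded first and second derivatives on $V$, and its derivative along $u^r$ is $-\gamma+O(1)$. By irreducibility of the signal, $\gamma\to\infty$ as $\Phi\to\infty$.

We apply the generator to $\Phi(\hat\xi)^2$, first without redirection. For small $\delta$, steps contribute at most $c\Phi-\frac32\Phi\gamma$. Receptor jumps change $\hat\xi$ by bounded amounts and contribute at most $c\Phi$. Refreshes contribute nothing. The sum is at most $c-\Phi\gamma$. Each reset lowers $\Phi^2$ by a further amount of at least $1/(2\delta^2)$. Stationarity gives

$$\langle\Phi(\hat\xi)\gamma(\hat\mu)\rangle\le c,\qquad F\le c\delta^2. \tag{26}$$

**Tracking the receptor.** Let $p_i$ be the probability that $d=i$. Let $f_i\le cp_{i-1}$ be the flux of receptor jumps from $d=i-1$ to $d=i$. Apart from resets, only these jumps enter the set $\{d\ge i\}$, and every refresh leaves it. Hence $\kappa_ip_i\le f_i+2F$ for $i\ge1$. In particular, $p_i\le c/\kappa_i$.

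For $i\ge2$ we have $\kappa_{i-1}=\ln\kappa_i$, so $\kappa_ip_i\ln\kappa_i\le c$. Also $\kappa_0\ln\kappa_0=o(L_k)$. It follows that

$$p_k\le c\delta,\qquad\sum_{i=0}^k\kappa_ip_i\ln\kappa_i\le f_1L_k+o(L_k). \tag{27}$$

**Accuracy.** We apply the generator to $\ln\hat\mu_x$, which also has bounded first and second derivatives on $V$. The result is $\ell+\tau$ from Eq. (11), up to four errors:

* Steps give an error $O(\delta(1+\gamma))$.
* Receptor jumps from $d<k$ give $O(\delta)$, by Eq. (13) and rounding.
* Receptor jumps from $d=k$ give $O(1)$, on an event of probability $p_k$.
* Resets give a mean error $O(F/\delta)$.

By Eqs. (26) and (27), stationarity yields $\langle\ell+\tau\rangle\le c\delta$. The Lemma then gives

$$\Delta\le\langle B(\pi,\hat\mu)\rangle\le c\delta,\qquad\langle|\pi-\hat\mu|^2\rangle\to0. \tag{28}$$

**The leading flux.** Consider

$$G=\mathbf 1_{r\in U}\Big[\sum_{r'\notin U}\lambda_{rr'}(\hat\mu)-j(r,\hat\mu)\Big]\ge0.$$

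This function is bounded and Lipschitz in $\zeta$, and a refresh sets it to zero. Stationarity gives $\kappa_0\langle G\rangle\le c\langle1+\gamma\rangle+cF$, so $\langle G\rangle\to0$. By part (a) of the Lemma and Eq. (28),

$$f_1=\Big\langle\mathbf 1_{r\in U}\sum_{r'\notin U}\lambda_{rr'}(\pi)\Big\rangle\le J+o(1). \tag{29}$$

**Learning rate.** In the first form of Eq. (7), we use

$$\ln\frac{P'}{P}\le\ln\frac1\vartheta+\vartheta\frac{P'}{P}-1,$$

with a separate $\vartheta>0$ for each kind of jump.

For steps, take $\vartheta=1$. The bound is the mean of the total rate into a state minus the total rate out of it. On the full lattice this difference is exactly $\gamma(\hat\mu)(e^\delta-1)/\delta$. The cutoff adds at most $F$.

For refreshes, take $\vartheta=1/\kappa_d$. At fixed $r$, a state has at most one predecessor for each admissible set. The contribution is at most $\sum_i\kappa_ip_i\ln\kappa_i+c$.

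For resets, the sum of the rates over all source states is at most $e^{c/\delta}$. Taking $\vartheta=e^{-(c+1)/\delta}$ gives a contribution $O(\delta)$.

Equations (26), (27) and (29) now give $l_{\rm m}\le(J+o(1))L_k$. Multiplying $\delta$ by a constant changes $L_k$ by a factor $1+o(1)$. Together with Eq. (28) and Sec. V A, this proves Theorem 2(i). ∎

### C. Receptors without informative cycles

Let $g=\infty$, and let $\psi$ be a potential for the whole graph.

**Upper bound.** We use the memory of Sec. V B with $U$ equal to the whole graph and without refreshes. Equations (26) and (28) remain valid, and

$$l_{\rm m}\le\langle\gamma(\hat\mu)\rangle+O(\delta).$$

By Eq. (26), $\gamma(\hat\mu)$ is uniformly integrable. Equation (28) therefore gives $\langle\gamma(\hat\mu)\rangle\to\Gamma$. Theorem 1 and the monotonicity of $\Sigma$ yield Eq. (18).

**Lower bound.** Take memories with $\Delta\le\delta\to0$ and bounded $l_{\rm m}$. Define typical states by Eq. (22), with $L_k$ replaced by 1. The first inequality in Eq. (24) now bounds every $P(s|m)$ below by a positive number depending only on $M$ and the channel.

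The argument following Eq. (25) thus applies to all edges. It shows that $\xi^{sm}-\psi(s)$ is asymptotically independent of $s$. Fix a receptor state $s_0$. Since $M$ is arbitrary, the function $\xi^{s_0m}-\psi(s_0)$ of the memory alone approaches

$$\zeta_t=\xi(\pi_t)-\psi(r_t)$$

in probability.

Suppose $\pi$ has a density, and let $q_z(\zeta)$ be the joint stationary density of $z$ and $\zeta$. We apply data processing and lower semicontinuity of relative entropy to the last form of Eq. (7). This gives

$$\liminf l_{\rm m}\ge\sum_{z,z'}w_{zz'}\int q_z\ln\frac{q_z}{q_{z'}}\,{\rm d}\zeta. \tag{30}$$

In particular, the right side is finite. Appendix B shows that it equals $\Gamma$ and proves the statement about two-state signals. This completes the proof of Theorem 2. ∎

## VI. Conclusion

For large arrays of independent finite channels without feedback, the heat needed to approach maximal sensory capacity is governed by a learning rate of the memory. Its growth is set by the shortest receptor cycle whose completion carries evidence about the signal.

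Without such a cycle, the cost is at most the rate at which the filter contracts its state space. With one, the memory must also follow the receptor closely enough to count cycles, and the cost diverges. Beyond length four, every two further steps in that cycle add another logarithm. For a fixed receptor with an informative cycle, the best efficiency tends to zero as $C\to1$, at the rate in Eq. (19).

Our constructions use large memories, fast rates and many channels, and we do not claim that a single channel attains the bounds. Other open questions are the exact bounded cost when the posterior has no density, the case of continuous receptors, and the effect of feedback from the memory to the receptor.

## Appendix A: Proof of the Lemma

**(a)** Let $Q$ be the generator of the signal. For a receptor path on $[s,t]$, let $Z_{st}$ be the ordered product of the following matrices:

* $\exp\big(h[Q-\operatorname{diag}(\sum_{r'}w^x_{rr'})]\big)$ for each stay of length $h$ in state $r$;
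* $\operatorname{diag}(w^x_{rr'})$ for each jump $r\to r'$.

The memory rates do not depend on $x$. Given $x_s$, $m_s$, $m_t$ and the receptor history up to $t$, the law of $x_t$ is therefore the normalized row $x_s$ of $Z_{st}$.

We use Birkhoff's theorem [22], as is standard in filtering [23]. A nonnegative matrix without zero columns does not expand Hilbert's projective distance. A positive matrix has an image of finite diameter and contracts this distance by a factor smaller than one.

Almost surely, the past contains infinitely many unit intervals without receptor jumps. Each contributes one of finitely many positive matrices. As $s\to-\infty$, all normalized rows of $Z_{st}$ thus converge to a common limit that depends only on the receptor history. This limit is $\pi_t$, which proves the first assertion.

If the receptor jumps $N$ times in $[t-1,t]$, entrywise comparison with $e^Q>0$ places all entries of $Z_{t-1,t}$ between $c^{-N-1}$ and $c^{N+1}$. Hence $\rho(\pi_t)\le c^{N+1}$, with a larger $c$. Since $N$ is dominated by a Poisson variable, all moments are finite. Jensen's inequality transfers the bounds to $\mu^{rm}=\langle\pi|r,m\rangle$.

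**(b)** Equation (4) says that $\langle\tau(x,r,\pi)\rangle=\mathcal T$. Stationarity of $\langle\ln\pi_x\rangle$ then gives $\langle\ell(x,\pi)\rangle=-\mathcal T$. By (a) and Eq. (12),

$$\langle\ell(x,\hat\mu)\rangle+\mathcal T=\langle B(\pi,\hat\mu)\rangle.$$

Equation (5) gives $\langle\ell(x,\mu^{rm})\rangle=-l_{\rm y}$. Replacing $\mu^{rm}$ by $\hat\mu$ adds $\langle B(\mu^{rm},\hat\mu)\rangle\ge0$. Finally,

$$\langle\tau(x,r,\hat\mu)\rangle-\mathcal T=\Big\langle\sum_{r'\sim r}\lambda_{rr'}(\pi)\,\varphi\Big(\frac{\lambda_{rr'}(\hat\mu)}{\lambda_{rr'}(\pi)}\Big)\Big\rangle\in\big[0,\ c\langle|\pi-\hat\mu|^2\rangle\big]. \tag{A1}$$

**(c)** We have $\varphi(s)\ge\frac13\min(1,\ln^2s)$. Irreducibility of the signal and Eq. (12) therefore give $|\pi-\mu|^2\le c\rho(\pi)B(\pi,\mu)$. If $\langle B(\pi,\hat\mu)\rangle\le\delta$, then

$$\langle|\pi-\hat\mu|^2\rangle\le c\inf_{M\ge1}\big[M\delta+\operatorname{Prob}(\rho(\pi)>M)\big].$$

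By (a), this is $O(\delta^{1-\epsilon})$ for every $\epsilon>0$. Stationarity of $\langle\ln\mu^{rm}_x\rangle$ gives

$$E_{\rm r}+E_{\rm m}=\langle\tau(x,r,\mu^{rm})\rangle-l_{\rm y}.$$

By Eq. (A1), the right side is at most $\Delta+c\langle|\pi-\mu^{rm}|^2\rangle$. This proves (c). ∎

**Mutual information.** For one channel, $\Delta^I=\langle D(\pi\|\mu^{rm})\rangle$. Both $D(\pi\|\mu)$ and $B(\pi,\mu)$ are comparable with $|\pi-\mu|^2$ up to powers of $\rho(\pi)+\rho(\mu)$. By (a) and Hölder's inequality, each of $\Delta$ and $\Delta^I$ is at most an $\epsilon$-dependent constant times the other to the power $1-\epsilon$. The single-channel asymptotics of Sec. V are therefore unchanged.

The two reductions of Sec. IV carry over because

$$\sum_iH[x_i|r_i,m^{(i)}]\le H[\mathbf x|y]\le\sum_iH[x_i|r_i,a_i],$$

where $a_i$ is the logical register of channel $i$ in the construction of Sec. IV B.

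## Appendix B: Learning rate and phase-space contraction

Relations between entropy and contraction rates are classical for random dynamical systems [24,25]. We give a direct proof of the one needed here.

For $g=\infty$, the process $\zeta_t$ is continuous and has velocity $v_r(\zeta)=u^r(\zeta+\psi(r))$. Its stationary law satisfies, in the sense of distributions,

$$\nabla\cdot(v_rq_z)=\sum_{z'}(w_{z'z}q_{z'}-w_{zz'}q_z). \tag{B1}$$

We use the chain rule of DiPerna and Lions [26], in the special case of a smooth vector field $v$. Let $q$ and $\nabla\cdot(vq)$ be locally integrable, and let $\beta$ be continuously differentiable with bounded derivative. Then

$$\nabla\cdot(v\beta(q))=\beta'(q)\,\nabla\cdot(vq)+[\beta(q)-q\beta'(q)]\,\nabla\cdot v.$$

Take $\beta(0)=0$, and let $\beta'(q)$ be $\ln q$ clipped to $[-M,M]$. Then

$$q\beta'(q)-\beta(q)=\max\big(0,\ \min(q,e^M)-e^{-M}\big),$$

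which increases to $q$ as $M\to\infty$.

Since $|v_r|\le c(1+\gamma)$ and $\Gamma<\infty$, both $v_r\beta(q_z)$ and its divergence are integrable. The divergence therefore integrates to zero. Using $\nabla\cdot v_r=-\gamma$ and summing over $z$, we find

$$\sum_z\int[q_z\beta'(q_z)-\beta(q_z)]\,\gamma\,{\rm d}\zeta=\sum_{z,z'}w_{zz'}\int q_z[\beta'(q_z)-\beta'(q_{z'})]\,{\rm d}\zeta.$$

The left side tends to $\Gamma$ by monotone convergence. On the right, each integrand is dominated by $q_z|\ln(q_z/q_{z'})|$. This is integrable whenever $w_{zz'}>0$, because the right side of Eq. (30) is finite. That right side therefore equals $\Gamma$.

Finally, let the signal have two states. Then $V$ is a line, and each $v_r$ is strictly decreasing with exactly one zero. Equation (B1) holds for the stationary measures $q_z$. It shows that the derivative of $v_rq_z$ is a finite measure, so $v_rq_z$ is a function. The only possible singular part of $q_z$ is thus an atom at the zero of $v_r$.

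The flow cannot enter the set $\{(z,\zeta):v_r(\zeta)=0\}$ in finite time. Jumps enter it with zero flux, because there are no atoms outside it. By stationarity, the flux out of this set also vanishes.

An atom at $\zeta^*$ therefore forces $v_r(\zeta^*)=0$ for all $r$. The contraction argument of Appendix A then gives $\zeta_t\equiv\zeta^*$. In that case $\pi_t$ is a function of $r_t$, and the bare receptor has $C=1$. In every other case, $\pi$ has a density.
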